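# Truthful Securities Lending When Clients Are Unsure of Their Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender divides $V$ shares among $n$ clients, cannot use prices, and wants as many shares as possible to be used. Diana, Kearns, Neel and Roth showed that if clients know their demands and commit to how they will report them, then the Bayesian optimal rule is dominant-strategy truthful. We ask what the lender can achieve when each client has only a forecast of her demand, which she may blur before reporting. The Bayesian optimal rule then guarantees only $1/2$ of the optimal usage in equilibrium, and silence can be a dominant strategy. Truthful rules that look only at the posteriors can guarantee $3/4$. Our main result is that the best possible guarantee is $8/9$. All three constants are tight, the last two as the inventory grows relative to the largest demand. The $8/9$ rule needs no prior over forecasts, and it can be made jointly differentially private while remaining exactly truthful and always feasible. Given a prior, a Bayesian truthful rule attains $8/9$ at every market size.

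## 1 Introduction

This paper studies the rationing of a scarce good, without prices, among clients who do not yet know how much of it they will need. Each client has private information about her eventual demand and decides how much of it her requests will convey. The allocator knows what each client's requests are worth as predictions. It does not know whether she could have predicted better.

The motivating case is *securities lending*, as modeled by Diana, Kearns, Neel and Roth [DKNR19]. A brokerage lends a hard-to-borrow stock for a flat fee and earns the fee only on shares that are used. Each client commits to a joint distribution of requests and demands. The lender computes posteriors and assigns each share where it is most likely to be used. Diana et al. prove that this rule, *Greedy*, is optimal and makes it a dominant strategy to request one's true demand.

That strategy is available only to a client who knows her demand. Yet, as their introduction observes, a request may be placed hours before the trade is decided. Such a client can at best disclose a forecast, and she may prefer not to. By pooling her promising days with her doubtful ones, she can lift both above the lender's cutoff. So we ask: *how much usage must the lender give up to ensure that no client gains by making her requests less informative?*

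Measured against the usage of Greedy when every forecast is disclosed, our results are as follows.

- Every equilibrium of Greedy obtains $1/2$ of the optimum. This is tight for every inventory size, in a market where revealing nothing is a dominant strategy (Theorem 1).
- Among truthful rules that depend only on the posteriors, as Greedy does, the best ratio in large markets is $3/4$ (Theorem 2).
- The lender does better by looking at each client's whole reporting distribution. We give a virtual auction for quotas that is exactly truthful, even against coalitions. Its ratio is $\frac89(1-O(\sqrt{U/V}))$, where $U$ bounds individual demand, and it exceeds $0.56$ in every market (Theorem 3).
- The ratio $8/9-o(1)$, up to a vanishing additive term, can be combined with joint differential privacy, exact truthfulness and feasibility with probability one (Theorem 4).
- No equilibrium of any rule guarantees more than $8/9+O(1/\sqrt V)$, even if the lender knows a prior over forecasts (Theorem 5). With such a prior, $8/9$ is attainable for all $n$, $U$ and $V$ (Theorem 6).

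### 1.1 Related Work

The closest work is [DKNR19], whose one-shot model is the case of ours in which forecasts are perfect. With imperfect forecasts, the clients are competing senders in a game of Bayesian persuasion [KG11, AK20]. Banerjee, Munagala, Shen and Wang [BMSW25] study a receiver who selects the agents with the highest posterior means. They bound the price of anarchy by $22.19$ for arbitrary monotone utilities, and give a lower bound of $2$ for constant utilities. With unit demands, our game under Greedy is their game with utility equal to quality. Theorem 1 gives the exact constant in that case, with an upper bound that applies Vetta's argument for valid utility games [Vet02].

Our main concern is a receiver who can choose the rule. Commitment by the receiver is used to obtain full revelation in other persuasion models [GHHS20, TGG26], and quota rules are robustly optimal against a single sender [BGL23]. Our clients are also bound by what they declare, like the machines in [Kou14]. Their incentive constraint is an individual version of the monotonicity axioms of bargaining theory [TM80, CM99], and our truthfulness proof follows the logic of monotone path solutions. We know of no earlier determination of the optimal welfare ratio under this constraint. The main new ingredient is the demand rule of Section 4.1, together with Lemma 2.

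The other tools are borrowed. The shares in Theorem 2 are the inverse proportional allocation of Chawla and Jagadeesan [CJ22]. Its $3/4$ welfare bound appears there and in the analysis of Kelly's mechanism [JT04]; what we add is its optimality for eliciting forecasts. Lemma 4 combines the correlation gap of [Yan11] with the duality argument of [CVZ14]. The private rule learns a price from a sample [GHW01, DH09] and uses the billboard lemma [HHRRW16]. Huang and Zhu [HZ18] also combine joint privacy with exact truthfulness, but they charge their prices. Theorem 6 uses the surrogate technique of [HKM11, BH11], with our demand rule in place of payments.

## 2 Model

### 2.1 Definitions

**Basic Model:** There are $n$ clients and $V$ shares. Client $i$ has a demand $u_i\in\{0,\dots,U\}$, where $1\le U\le V$. Before requesting, she observes a signal $z_i$ from a finite set. Her *forecast* is the joint law $P_i$ of $(z_i,u_i)$. These pairs are independent across clients.

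Before seeing $z_i$, she commits to a randomized map from signals to a finite set of requests. This induces a joint law $Q_i$ of request and demand $(r_i,u_i)$. We write $Q_i\preceq P_i$ if $Q_i$ can be obtained in this way. She is *truthful* if $r_i=z_i$, and *silent* if $r_i$ is constant. As in [DKNR19], the lender knows $Q_i$ and sees $r_i$. It does not observe $P_i$.

An *allocation rule* $A$ maps $(Q,r)$ to a random $S\in\{0,\dots,U\}^n$ with $\sum_i s_i\le V$. Let $T_i(j\mid r)=\Pr[u_i\ge j\mid r_i=r]$. The utilities of client $i$ and of the lender are

$$v_A^i(Q)=\mathbb E\min(s_i,u_i)=\mathbb E\sum_{j=1}^{s_i}T_i(j\mid r_i),\qquad v_A(Q)=\sum_i v_A^i(Q).$$

Greedy selects the $V$ largest tail probabilities $T_i(j\mid r_i)$, or all of them if there are fewer. It therefore maximizes $v_A(Q)$. We set $\mathrm{OPT}(P)=v_{\mathrm{Greedy}}(P)$.

**Definition 1.** A rule is *dominant-strategy truthful*, or simply *truthful*, if $v_A^i(P_i,Q_{-i})\ge v_A^i(Q_i,Q_{-i})$ for all $i$, all $Q_{-i}$ and all $Q_i\preceq P_i$. It has *ratio* $\alpha$ if $v_A(P)\ge\alpha\,\mathrm{OPT}(P)$ for all $P$.

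A *prior* draws the forecasts independently from finitely supported distributions $f_1,\dots,f_n$. An *equilibrium* is a possibly mixed Bayes–Nash equilibrium of the game in which each client learns $P_i$ and then chooses $Q_i\preceq P_i$. Point masses give the complete-information game.

**Privacy:** The record of client $i$ is $(Q_i,r_i)$, so we protect both her policy and her request.

**Definition 2** ([KPRU14]). A rule is $(\epsilon,\delta)$-*jointly differentially private* (JDP) if, for every $i$, all inputs $X,X'$ differing only in record $i$, and every event $E$,
$$\Pr[A(X)_{-i}\in E]\le e^\epsilon\Pr[A(X')_{-i}\in E]+\delta.$$

All proofs are in the Appendix.

## 3 Posterior-Based Allocation Rules

A rule is *posterior-based* if the law of $S$ depends on $(Q,r)$ only through the posteriors $(T_i(\cdot\mid r_i))_i$. Greedy and the auctions of [DKNR19] have this form.

### 3.1 Equilibria of the Greedy Rule

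With imperfect forecasts, Greedy is no longer truthful, and strategic pooling can cost half of the usage.

**Theorem 1.** *For every prior and every tie-breaking rule, every equilibrium of Greedy has expected usage at least $\frac12\mathbb E\,\mathrm{OPT}$. For every $V$ and $\zeta>0$, there are forecasts for $2V$ clients under which silence is a dominant strategy and every equilibrium has usage at most $(\frac12+\zeta)\mathrm{OPT}$.*

### 3.2 Dominant-Strategy Truthfulness

Consider a share that will be used with probability $p$. A cutoff at $\tau$ gives the client $p\,\mathbf 1\{p\ge\tau\}$, which is not convex in $p$, and this is why pooling pays. Granting the share with probability $(1-\tau/p)^+$ gives her the convex payoff $(p-\tau)^+$ instead. No posterior-based rule does better in large markets.

**Theorem 2.**

1. *If $V\ge 2U$, there is a truthful posterior-based rule with ratio $\frac34(1-2U/V)$.*
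2. *If $n>V$, no truthful posterior-based rule has ratio above $\frac34+\frac{V}{4(n-V+1)}$.*

## 4 Auction Formulation

To pass $3/4$, we give each client a *quota*: a number of shares in expectation, spent on her most promising requests. The quota depends on all of $Q_i$. It is set by an ascending auction whose price is never charged.

### 4.1 The Quota Auction

A *plan* for a law $Q_i$ is a randomized map from requests to quantities $d\in\{0,\dots,U\}$. The client's *usage curve* is
$$R_i(q)=\max\{\mathbb E\min(d,u_i): d\text{ is a plan with }\mathbb E d\le q\},\qquad q\in[0,U].$$

**Lemma 1.** *The curve $R_i$ is concave and piecewise linear, with $R_i(0)=0$ and slopes in $[0,1]$. It is attained by plans $d_i[q]$ with mean $q$ that depend only on $r_i$ and one uniform random number $\xi_i$, and are pointwise nondecreasing in $q$. If $Q_i\preceq P_i$, the curve of $Q_i$ lies weakly below that of $P_i$.*

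In an ordinary auction at price $\tau$, a client would demand the quota that maximizes her surplus $R_i(q)-\tau q$. A higher curve can then lead to lower usage, so we need a different demand rule.

A *menu* is a compact convex set $K\subset\mathbb R_{\ge0}^2$ containing the origin. A point $(x,c)\in K$ represents usage $x$ at virtual cost $c$. Define

$$\varphi(x,c)=\begin{cases}\left(\dfrac1x+\dfrac1{8(x-c)}\right)^{-1}&\text{if }x>c,\\[2mm]0&\text{otherwise,}\end{cases}$$

and let
$$g(K)=\max_{(x,c)\in K}\varphi(x,c),\qquad \sigma(K)=\max_{(x,c)\in K}(x-c).$$
The function $\varphi$ is continuous, nondecreasing in $x$, and at most $8x/9$. It is nonincreasing and $8$-Lipschitz in $c$.

A client with menu $K$ will receive usage $g(K)$. This can only fall when her menu shrinks, which gives truthfulness. The next lemma gives efficiency.

**Lemma 2.** *Every menu $K$ contains a point $(g(K),\kappa)$ with*
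$$\kappa+\sigma(K)\le\tfrac98\,g(K).$$

The formula for $\varphi$ comes from the simplest menus. If $K$ is the segment from the origin to $(x,c)$, then $\varphi(x,c)$ is the least usage for which this inequality holds. A client can imitate any segment in her menu, so she must be offered at least $g(K)$. Lemma 2 says that this offer is never too expensive.

At price $\tau\in[0,1]$, the menu of client $i$ is
$$K_i(\tau)=\{(x,\tau q):0\le q\le U,\ 0\le x\le R_i(q)\}.$$
Her target usage and her quota are
$$g_i(\tau)=g(K_i(\tau))=\max_q\varphi(R_i(q),\tau q),\qquad q_i(\tau)=\min\{q:R_i(q)\ge g_i(\tau)\}.$$
Since $R_i$ increases strictly until it reaches its maximum, both are continuous and nonincreasing in $\tau$. Since $R_i(q)\le q$, both vanish at $\tau=1$. The *clearing price* for a supply $B\in(0,V]$ is the least $\tau\in[0,1]$ with $\sum_iq_i(\tau)\le B$.

**Lemma 3.** *Fix $B$, and give each client the payoff $g_i(\tau)$ at the clearing price $\tau$.*

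1. *Under truthful reporting, the payoffs sum to at least $\frac89\cdot\frac BV\,\mathrm{OPT}(P)$.*
2. *Fix the policies of the clients outside a coalition. If the coalition departs from truthful reporting and some member strictly gains, then another member strictly loses.*

Quotas respect the inventory only on average, so realized quantities must be rationed. Let
$$k=\lfloor V/U\rfloor,\qquad \gamma_k=1-\frac{e^{-k}k^k}{k!}\ \ge\ \max\Big\{1-\frac1e,\ 1-\frac1{\sqrt{2\pi k}}\Big\}.$$

**Lemma 4.** *Let $d_1,\dots,d_n\in\{0,\dots,U\}$ be independent, with $\sum_i\mathbb Ed_i\le V$. There is a randomized map from $d$ to integer vectors $s$, depending only on the laws of the $d_i$, with $0\le s_i\le d_i$, $\sum_is_i\le V$ and $\mathbb E[s_i\mid d_i]\ge\gamma_kd_i$.*

**Algorithm 1 (QuotaAuction).**

1. From $Q$, compute the clearing price $\tau$ for supply $V$.
2. From $r_i$, draw $d_i=d_i[q_i(\tau)]$, independently for each client.
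3. Ration $d$ to $s$ using Lemma 4.
4. From $Q$, compute $e_i=\mathbb E\min(s_i,u_i)$. If $e_i>0$, give client $i$ her $s_i$ shares with probability $\gamma_kg_i(\tau)/e_i$. In all other cases give her nothing.

**Theorem 3.** *QuotaAuction is truthful and has ratio $\frac89\gamma_k$. Moreover, no coalition can deviate from truthful reporting so that one member gains and none loses.*

### 4.2 Private Auction

For privacy, we run a noisy price clock on a small sample of clients and apply the resulting price to the others. No client can influence the price at which she is served, so the noise does not disturb truthfulness.

**Algorithm 2 (PrivQuota).** Let $M=\lceil 8nU/\rho\rceil$, and write $d_i(\tau)=d_i[q_i(\tau)]$, using the same $\xi_i$ at all prices.

1. Put each client in a sample $J$ independently with probability $\rho$. Sampled clients receive nothing.
2. Draw $\nu\sim\mathrm{Lap}(2U/\epsilon)$ and independent $\nu_\tau\sim\mathrm{Lap}(4U/\epsilon)$. Let $\hat\tau$ be the first $\tau\in\{0,\frac1M,\dots,\frac{M-1}M\}$ with
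$$\sum_{i\in J}d_i(\tau)+\nu_\tau\le\rho(1-3\rho)V+\nu.$$
If there is none, let $\hat\tau=1$.
3. Give each $i\notin J$ the quantity $d_i(\hat\tau)$ if she passes the *stock test* $\sum_{l<i,\ l\notin J}d_l(\hat\tau)\le V-U$. Otherwise give her nothing.

**Theorem 4.** *PrivQuota is truthful and never allocates more than $V$ shares. There is an absolute constant $C$ such that, if $\epsilon,\delta\in(0,1]$, $\rho\in(0,\frac1{10}]$ and*
$$\frac VU\ge C\Big(\frac1{\rho^3}+\frac1{\epsilon\rho^2}\Big)\ln\frac{nU}{\rho\delta},$$
*then it is $(\epsilon,\delta)$-JDP and satisfies $v_A(P)\ge\frac89(1-7\rho)\,\mathrm{OPT}(P)-\rho$ for all $P$.*

## 5 An Optimal Bayesian Mechanism

### 5.1 Setting

We now let the lender know the prior, tailor its rule to it, and select its favorite equilibrium, truthful or not. This does not improve the constant.

**Theorem 5.** *For every $V$ and $U$, there is a prior on $2V$ i.i.d. clients under which every equilibrium of every allocation rule has expected usage at most*
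$$\frac{8}{9-3/\sqrt V}\ \mathbb E\,\mathrm{OPT}.$$

Truthful reporting is an equilibrium of any truthful rule, and clients with no demand can be added freely. Theorems 3 and 5 thus show that the best ratio a truthful rule can guarantee for all $n$ tends to $8/9$ as $V/U\to\infty$.

The hard prior has two kinds of client. After rescaling, their curves are nearly $q$ and $(1+q)/2$ on $(0,1]$, and there is one share per pair. The optimum gives them usages $1$ and $1/2$. But the second kind can imitate the first, and the best outcome that deters this gives each $2/3$.

### 5.2 An Optimal Mechanism

A rule is *Bayesian truthful* if truthful reporting is an equilibrium. Deviations to any $Q_i\preceq P_i$ are allowed, including laws outside the support of the prior. Under this notion the loss from rationing disappears.

**Theorem 6.** *For all $n$, $U$, $V$ and every prior, there is a Bayesian truthful rule with $\mathbb E\,v_A(P)\ge\frac89\,\mathbb E\,\mathrm{OPT}(P)$.*

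**Remark (Scope).** Our results concern a single round, and incentives are evaluated when the client commits to her policy. The hard instances use demands that rarely materialize. Lemma 4 and Theorem 6 are existence results, with no claim about running time. We leave open the best dominant-strategy ratio for bounded $V/U$.

## Appendix A. Preliminaries

**Noisy threshold** ([DR14, Theorem 3.23], rescaled and with signs reversed). Let $h_1,\dots,h_M$ be functions of a dataset, each changing by at most $U$ when one record changes, and fix $\theta$. Draw $\nu\sim\mathrm{Lap}(2U/\epsilon)$ and independent $\nu_m\sim\mathrm{Lap}(4U/\epsilon)$. Reporting the first $m$ with $h_m+\nu_m\le\theta+\nu$, or that there is none, is $\epsilon$-differentially private.

**Billboard lemma** ([HHRRW16]). If each client's output is a function of her own record and the output of one $\epsilon$-differentially private computation, then the rule is $(\epsilon,0)$-JDP.

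**Chernoff bounds.** Let $X$ be a sum of independent variables in $[0,U]$, and let $\rho\in(0,1]$. If $\mathbb EX\ge\mu$, then $\Pr[X\le(1-\rho)\mu]\le e^{-\rho^2\mu/(2U)}$. If $\mathbb EX\le\mu$, then $\Pr[X\ge(1+\rho)\mu]\le e^{-\rho^2\mu/(3U)}$.

## Appendix B. Proofs from Section 3

**Proof of Theorem 1.** For a multiset $X$ of nonnegative numbers, let $F(X)$ be the largest sum of at most $V$ of its elements. This function is monotone and submodular.

Let $X_i$ be the multiset of client $i$'s tail probabilities in equilibrium. Let $Y_i$ be that of an independent copy of client $i$, with a fresh forecast and signal, who reports truthfully. Write $X$ and $Y$ for the unions over $i$. The equilibrium usage is $\mathbb EF(X)$, and $\mathbb E\,\mathrm{OPT}=\mathbb EF(Y)$.

If $i$ switches to truthful reporting, total expected usage is $\mathbb EF(X_{-i}\cup Y_i)$, of which the others obtain at most $\mathbb EF(X_{-i})$. So her equilibrium utility is at least
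$$\mathbb E[F(X_{-i}\cup Y_i)-F(X_{-i})]\ge\mathbb E[F(X\cup Y_i)-F(X)].$$
Summing over $i$ and using submodularity again gives
$$\mathbb EF(X)\ge\mathbb E[F(X\cup Y)-F(X)]\ge\mathbb EF(Y)-\mathbb EF(X).$$

For tightness, take demands in $\{0,1\}$ and a small $\eta>0$. There are $V$ uninformed clients, each with demand probability $\eta$. There are also $V$ informed clients, whose posterior is $1$ with probability $\eta$ and $\eta^2$ otherwise. Their mean demand is $m=\eta+(1-\eta)\eta^2>\eta$.

A silent informed client can be matched or outranked only by the other $V-1$ informed clients. She therefore always gets a share and obtains $m$, the most possible. An uninformed client cannot change her posterior. Hence silence is dominant for everyone, with ties broken by index.

In any equilibrium, each informed client must obtain $m$. All her posteriors are positive, so she must get a share with probability one. Total usage is thus $Vm$. Since $\mathrm{OPT}=V(\eta+(1-\eta)\eta)$, the ratio is $(1+\eta-\eta^2)/(2-\eta)$, which tends to $1/2$. ∎

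**Proof of Theorem 2.** *The rule.* Write $p_{ij}=T_i(j\mid r_i)$. For $\tau\in[0,1]$, let $y_{ij}(\tau)=(1-\tau/p_{ij})^+$, with $y_{ij}=0$ if $p_{ij}=0$. The function $D_i(\tau)=\sum_jy_{ij}(\tau)$ is continuous and nonincreasing, and $D_i(1)=0$. Let $\tau_i$ be the least $\tau$ with $\sum_{l\ne i}D_l(\tau)\le V-2U$. Give $s_i$ the law
$$\Pr[s_i\ge j]=y_{ij}(\tau_i),$$
which is valid because $y_{ij}$ is nonincreasing in $j$.

*Feasibility.* If $\tau_a$ is the smallest of the $\tau_i$, then
$$\sum_i\mathbb Es_i\le\sum_iD_i(\tau_a)\le(V-2U)+U=V-U.$$
We couple the $s_i$ antithetically. Suppose two variables each have support of diameter at most $U$. Realize one as a nondecreasing function and the other as a nonincreasing function of the same uniform variable. Their changes have opposite signs, so their sum also has support of diameter at most $U$. Applying this to each partial sum and the next $s_i$ gives a coupling in which $\sum_is_i$ never exceeds its mean by more than $U$.

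*Truthfulness.* Given the requests, client $i$ has expected usage $\sum_j(p_{ij}-\tau_i)^+$, and $\tau_i$ does not depend on her data. Also $p_{ij}$ is the conditional expectation of $\Pr[u_i\ge j\mid z_i]$ given $r_i$. By Jensen's inequality, truthful reporting is optimal.

*Ratio.* Let $\tau$ be the least price with $\sum_iD_i(\tau)\le V-2U$, and put $t=4\tau/3$. Then $\tau\ge\tau_i$ for all $i$, and $t\sum_iD_i(\tau)=t(V-2U)$. For each $p=p_{ij}$,
$$(p-t)^++t\,y_{ij}(\tau)\le\tfrac43(p-\tau)^+.$$
This is immediate for $p\le t$. For $p>t$ it rearranges to $(p-2\tau)^2\ge0$. Summing, the usage given the requests is at least
$$\tfrac34\Big(\sum_{i,j}(p_{ij}-t)^++t(V-2U)\Big)\ge\tfrac34\Big(1-\frac{2U}V\Big)\Big(\sum_{i,j}(p_{ij}-t)^++tV\Big).$$
The last factor bounds the sum of any $V$ of the $p_{ij}$.

*Upper bound.* Take demands in $\{0,1\}$ and $\eta<1/2$. For a set $H$ of clients, let $x_i(H)$ be the probability that $s_i\ge1$ when the posteriors are $2\eta$ on $H$ and $\eta$ elsewhere.

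Fix $i\in H$, and let the other clients be uninformed with these posteriors. Give $i$ a forecast with posterior $1$ with probability $\eta/(1-\eta)$, and posterior $\eta$ otherwise. Her mean demand is $2\eta$. Since silence does not help her,
$$2\eta\,x_i(H)\le\frac\eta{1-\eta}+\eta\,x_i(H\setminus\{i\}).$$

Now choose $H$ uniformly among sets of size $V$, and $i$ uniformly in $H$. Given $H\setminus\{i\}$, client $i$ is uniform among $n-V+1$ clients. So $\mathbb E\,x_i(H\setminus\{i\})\le V/(n-V+1)$, and some $H$ satisfies
$$\frac1V\sum_{i\in H}x_i(H)\le\frac1{2(1-\eta)}+\frac V{2(n-V+1)}.$$
Let all clients be uninformed, with the posteriors given by this $H$. Then $\mathrm{OPT}=2\eta V$, while the rule obtains at most $\eta V+\eta\sum_{i\in H}x_i(H)$. Dividing and letting $\eta\to0$ gives the bound. ∎

## Appendix C. Proofs from Section 4.1

**Proof of Lemma 1.** For a plan $d$, let $y(r,j)=\Pr[d\ge j\mid r]$. Then
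$$\mathbb Ed=\sum_{r,j}Q_i(r)y(r,j),\qquad \mathbb E\min(d,u_i)=\sum_{r,j}Q_i(r)y(r,j)T_i(j\mid r).$$
Maximizing over all $y(r,j)\in[0,1]$ is a fractional knapsack problem. It is solved by filling the pairs $(r,j)$ in decreasing order of $T_i(j\mid r)$, with smaller $j$ first in ties, up to total weight $q$. This gives the stated shape of the value function.

The solution $y_q$ is nonincreasing in $j$ and nondecreasing in $q$. It is therefore realized by the plan $d_i[q]=|\{j:\xi_i<y_q(r_i,j)\}|$. For requests outside the support of $Q_i$, set $d_i[q]=0$. Finally, if $Q_i\preceq P_i$, then a plan for $Q_i$ composed with the reporting map is a plan for $P_i$ with the same mean and usage. ∎

**Proof of Lemma 2.** Write $g=g(K)$ and $\sigma=\sigma(K)$. If $\sigma=0$, then $g=0$ and the origin suffices. Otherwise $g>0$. Choose $(y,b)\in K$ with $y-b=\sigma$.

*Case 1: $y\ge g$.* Scaling $(y,b)$ toward the origin gives $(g,\kappa)\in K$ with $\kappa=g-g\sigma/y$. From $g\ge\varphi(y,b)$ we have $1/g\le1/y+1/(8\sigma)$, that is, $\sigma\le g\sigma/y+g/8$. Adding gives $\kappa+\sigma\le9g/8$.

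*Case 2: $y<g$.* Choose $(x,c)\in K$ with $\varphi(x,c)=g$. Then $x>g$ and
$$x-c=\frac{xg}{8(x-g)}.$$
Let $h=x-y$ and $\lambda=(g-y)/h\in(0,1)$, so that $g=y+\lambda h$ and $x-g=(1-\lambda)h$. The point $(1-\lambda)(y,b)+\lambda(x,c)$ of $K$ equals $(g,\kappa)$ with $\kappa\le b+\lambda c$. Therefore
$$\kappa+\sigma\le y+\lambda c=g+\lambda y-\lambda(x-c).$$
It remains to show that $g/8+\lambda(x-c)\ge\lambda y$. Substituting for $x-c$,
$$\frac g8+\lambda(x-c)=\frac{(y+\lambda h)(h+\lambda y)}{8(1-\lambda)h}\ \ge\ \frac{(1+\lambda)^2\,y}{8(1-\lambda)}\ \ge\ \lambda y.$$
The two inequalities follow from the identities
$$(y+\lambda h)(h+\lambda y)-(1+\lambda)^2yh=\lambda(y-h)^2,\qquad(1+\lambda)^2-8\lambda(1-\lambda)=(3\lambda-1)^2.\qquad∎$$

**Proof of Lemma 3.** By continuity, the clearing price satisfies $\tau=0$ or $\sum_iq_i(\tau)=B$. Also $R_i(q_i(\tau))=g_i(\tau)$.

*Part 1.* Let $\sigma_i=\max_q(R_i(q)-\tau q)\ge0$. Since $q_i(\tau)$ is the least quota that reaches $g_i(\tau)$, Lemma 2 gives $\tau q_i(\tau)+\sigma_i\le\frac98g_i(\tau)$. Summing,
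$$\frac98\sum_ig_i(\tau)\ge\tau B+\sum_i\sigma_i\ge\frac BV\Big(\tau V+\sum_i\sigma_i\Big).$$
By independence across clients, Greedy's allocation to $i$ is a plan for $P_i$. If $q_i^*$ is its mean, then $\sum_iq_i^*\le V$, and
$$\mathrm{OPT}(P)\le\sum_iR_i(q_i^*)\le\sum_i(\sigma_i+\tau q_i^*)\le\tau V+\sum_i\sigma_i.$$

*Part 2.* Mark quantities after the deviation with a tilde, and write $q_i$ and $\tilde q_i$ for the quotas at the respective clearing prices. By Lemma 1, $\tilde R_i\le R_i$, with equality outside the coalition. If $\tilde\tau\ge\tau$, then $\tilde g_i(\tilde\tau)\le g_i(\tilde\tau)\le g_i(\tau)$, and nobody gains.

Suppose $\tilde\tau<\tau$. Then $\tau>0$, so $\sum_iq_i=B\ge\sum_i\tilde q_i$. Quotas outside the coalition weakly rise, so the coalition's total quota weakly falls. A member $i$ who gains must have $\tilde q_i>q_i$, since otherwise $\tilde R_i(\tilde q_i)\le R_i(q_i)$. Some other member $l$ then has $\tilde q_l<q_l$. By minimality of $q_l$, her payoff is $\tilde R_l(\tilde q_l)\le R_l(\tilde q_l)<g_l(\tau)$. ∎

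**Proof of Lemma 4.** We first show that if $X$ is a sum of independent variables in $[0,U]$ and $\mathbb EX\le V$, then
$$\mathbb E\min(V,X)\ge\gamma_k\,\mathbb EX.\tag{1}$$
Rescale by $k/V$, so that the cap is $k$ and the summands lie in $[0,1]$. Such a summand is dominated in convex order by the Bernoulli variable with the same mean, and hence by the Poisson variable with that mean. Thus $\mathbb E\min(k,X)\ge\psi(\mathbb EX)$, where $\psi(\mu)=\mathbb E\min(k,\mathrm{Poi}(\mu))$. The function $\psi$ is concave, because $\psi'(\mu)=\Pr[\mathrm{Poi}(\mu)<k]$. Since $\psi(0)=0$ and $\psi(k)=k\gamma_k$, inequality (1) follows.

Now consider the vectors $(\mathbb E[s_i\mathbf 1\{d_i=a\}])_{i,a}$ achievable by maps with $0\le s_i\le d_i$ and $\sum_is_i\le V$. They form a compact convex set that is downward closed in the nonnegative orthant. By separation, it suffices to find, for any weights $w_{i,a}\ge0$, a map with
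$$\mathbb E\sum_iw_{i,d_i}s_i\ge\gamma_k\,\mathbb E\sum_iw_{i,d_i}d_i.$$
Serve the clients in decreasing order of $w_{i,d_i}$ until the shares run out. Put $X_t=\sum_id_i\mathbf 1\{w_{i,d_i}>t\}$. The left side is $\int_0^\infty\mathbb E\min(V,X_t)\,dt$ and the right side is $\gamma_k\int_0^\infty\mathbb EX_t\,dt$. Apply (1). ∎

**Proof of Theorem 3.** The $d_i$ are independent and their means sum to at most $V$, so Lemma 4 applies. When $d_i>0$, we have $\min(s_i,u_i)\ge(s_i/d_i)\min(d_i,u_i)$. Given $d_i$, the variable $s_i$ is independent of $u_i$. Hence
$$e_i\ge\gamma_k\,\mathbb E\min(d_i,u_i)=\gamma_kg_i(\tau).$$
Step 4 is therefore well defined, and it makes $v_A^i(Q)=\gamma_kg_i(\tau)$ exactly. All claims follow from Lemma 3 with $B=V$. Truthfulness is the case of a coalition with one member. ∎

## Appendix D. Proofs from Section 4.2

**Proof of Theorem 4.** *Feasibility.* The last client served finds at most $V-U$ shares taken, and she takes at most $U$.

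*Truthfulness.* Let $I_i$ indicate that $i\notin J$ and $i$ passes the stock test. The pair $(I_i,I_i\hat\tau)$ is determined by $J$, the Laplace noise, and the other clients' records and random numbers. Consequently
$$v_A^i(Q)=\mathbb E[I_i\,g_i(\hat\tau)],\tag{2}$$
where the law of that pair does not depend on $Q_i$. By Lemma 1, truthful reporting maximizes $g_i(\tau)$ at every $\tau$.

*Privacy.* Let
$$\beta=(M+1)e^{-\epsilon\rho^2V/(8U)}+2e^{-\rho^3V/(6U)}.$$
For large $C$, the hypothesis gives $\beta\le\min(\rho,\delta/4)$ and $U\le\rho V$. Write $D(\tau)=\sum_id_i(\tau)$ and $D_J(\tau)=\sum_{i\in J}d_i(\tau)$. Both are nonincreasing and vanish at $\tau=1$.

Except with probability at most the first term of $\beta$, all noise variables have absolute value at most $\rho^2V/2$. In that case:

- (a) $D_J(\hat\tau)\le\rho(1-2\rho)V$;
- (b) $\hat\tau\le\tau$ for every grid price $\tau\in\{0,\frac1M,\dots,1\}$ with $D_J(\tau)\le\rho(1-4\rho)V$.

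Fix any input and condition on $\xi$. If some grid price has $D(\tau)>(1-\rho)V$, let $\tau^+$ be the largest one. By the Chernoff bound with $\mu=\rho(1-\rho)V$, we have $D_J(\tau^+)>\rho(1-2\rho)V$ except with probability $e^{-\rho^3V/(6U)}$. Then (a) forces $\hat\tau>\tau^+$. So, whether or not $\tau^+$ exists, outside these exceptional events
$$D(\hat\tau)\le(1-\rho)V\le V-U,$$
and every stock test is passed.

On every input, the output is thus within total variation distance $\beta$ of the output of the algorithm without stock tests. For fixed $J$ and $\xi$, that algorithm is $(\epsilon,0)$-JDP by the first two facts of Appendix A. Averaging over $J$ and $\xi$ preserves this. Hence PrivQuota is $(\epsilon,(1+e^\epsilon)\beta)$-JDP, and $(1+e^\epsilon)\beta\le\delta$.

*Accuracy.* Let all clients be truthful. Let $\tau^*$ be the clearing price for supply $(1-5\rho)V$, and let $\tau^\circ$ be $\tau^*$ rounded up to the grid. Over the signals, $\xi$ and $J$, the variable $D_J(\tau^\circ)$ is a sum of independent terms in $[0,U]$ with mean at most $\rho(1-5\rho)V$. It exceeds $\rho(1-4\rho)V$ with probability at most $e^{-\rho^3V/(6U)}$.

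By (b) and a union bound, with probability at least $1-\beta$ all stock tests are passed and $\hat\tau\le\tau^\circ$. Equation (2) now gives
$$v_A^i(P)\ge(1-\rho-\beta)g_i(\tau^\circ)\ge(1-2\rho)g_i(\tau^\circ).$$
Each $g_i$ is $8U$-Lipschitz, so Lemma 3 gives
$$\sum_ig_i(\tau^\circ)\ge\tfrac89(1-5\rho)\,\mathrm{OPT}(P)-8nU/M.$$
The claim follows because $8nU/M\le\rho$. ∎

## Appendix E. Proofs from Section 5

**Proof of Theorem 5.** Each client has demand $1$ with probability $\eta$, and $0$ otherwise. She is equally likely to have either of two forecasts. An *uninformed* client sees nothing. An *informed* client sees an alert with probability $1/2$ when her demand is $1$, and never otherwise. Without an alert, her posterior is $\ell=\eta/(2-\eta)\ge\eta/2$.

Fix a rule and an equilibrium. Let $a_i$ and $b_i$ be the probabilities that $s_i\ge1$, given that $i$ is uninformed and informed respectively. Let $x_i$ and $y_i$ be her corresponding utilities. Then
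$$x_i=\eta a_i\le2\ell a_i,\qquad y_i\le\eta/2+\ell b_i\le\ell(1+b_i).$$
An informed client can ignore her signal and copy the uninformed client's strategy, so $y_i\ge x_i$. Therefore
$$x_i+y_i\le\tfrac23(x_i+2y_i)\le\tfrac43\ell(1+a_i+b_i).$$
Feasibility gives $\sum_i(a_i+b_i)/2\le V$. Summing over the $2V$ clients, the expected usage is
$$\sum_i\frac{x_i+y_i}2\le\tfrac83\ell V=\tfrac43\eta V+O(\eta^2),$$
where $V$ is fixed and $\eta\to0$.

Let $N\sim\mathrm{Bin}(2V,\frac12)$ count the uninformed clients. Then
$$\mathbb E\min(N,V)=V-\tfrac12\mathbb E|N-V|\ge V-\sqrt{V/8}.$$
Some client sees an alert with probability $\eta V/2-O(\eta^2)$. Under full disclosure, the lender can serve such a client if there is one, and otherwise serve $\min(N,V)$ uninformed clients. Hence
$$\mathbb E\,\mathrm{OPT}\ge\eta\big(\tfrac32V-\sqrt{V/8}\big)-O(\eta^2).$$
Neither bound depends on the rule. As $\eta\to0$, their ratio tends to $8/(9-3/\sqrt{2V})$, which is strictly below the claimed value. Any sufficiently small $\eta$ completes the proof. ∎

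**Proof of Theorem 6.** *Surrogates.* Fix a client $i$. A *surrogate* is a pair $w=(P,z)$ of a forecast and a signal for her, with $\pi(w)=f_i(P)P(z)>0$. Let $a(w,j)$ be the probability that Greedy gives her at least $j$ shares when her forecast and signal are $w$, and the others are drawn from the prior and report truthfully.

An *assignment* for a law $Q$ of $(r_i,u_i)$ is a nonnegative matrix $y(w\mid r)$ with $\sum_wy(w\mid r)\le1$ for each $r$. Its usage and its load vector are
$$x_Q(y)=\sum_{r,w,j}Q(r)\,y(w\mid r)\,a(w,j)\,T_i(j\mid r),\qquad m_Q(y)_w=\sum_rQ(r)\,y(w\mid r).$$
For a vector $t\ge0$ of prices on surrogates, the set
$$K(Q,t)=\{(x_Q(y),\ t\cdot m_Q(y)):y\text{ is an assignment}\}$$
is a menu. Write $g(Q,t)$ and $\sigma(Q,t)$ for its two values. Both are continuous in $t$, being maxima of continuous functions over a fixed polytope.

If $Q\preceq P$, composing an assignment with the reporting map preserves usage and load. So $K(Q,t)\subseteq K(P,t)$, and
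$$g(Q,t)\le g(P,t).\tag{3}$$

*Clearing the market.* For $P$ in the support of $f_i$, let $Y(P,t)$ be the set of assignments $y$ with
$$x_P(y)=g(P,t),\qquad t\cdot m_P(y)+\sigma(P,t)\le\tfrac98g(P,t).\tag{4}$$
This set is convex, has a closed graph in $t$, and is nonempty by Lemma 2. For a family $(y_P)$, let $L=\sum_Pf_i(P)m_P(y_P)$ be the total load.

Choose $\Lambda>U/\min_w\pi(w)$, and restrict each price to $[0,\Lambda]$. Kakutani's theorem gives a fixed point of the correspondence
$$(t,(y_P))\ \mapsto\ \arg\max_{t'}\ t'\cdot(L-\pi)\ \times\ \prod_PY(P,t).$$
At this fixed point, (4) and $g\le8U/9$ imply $t\cdot L\le U$. If $L_w>\pi(w)$ for some $w$, then $t_w=\Lambda$ and $t\cdot L>U$, a contradiction. So $L\le\pi$. Moreover $t_w=0$ whenever $L_w<\pi(w)$, so $t\cdot L=t\cdot\pi$.

For every law $Q$ outside the support of $f_i$, fix an assignment $y_Q$ with usage $g(Q,t)$. One exists by Lemma 2.

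*The rule.* Carry out this construction for each client. If she commits to $Q$ and requests $r$, give her surrogate $w$ with probability $y_Q(w\mid r)$. With the remaining probability declare her *idle*, and draw her surrogate in proportion to $\pi-L$, or from $\pi$ if $L=\pi$. Run Greedy on the surrogates. Each client who is not idle receives her surrogate's shares, and idle clients receive nothing. The allocation is always feasible.

*Truthfulness.* The surrogates of truthful clients are independent, and each has law $\pi$ for that client. So if the others are truthful, client $i$ obtains $x_Q(y_Q)=g(Q,t)$ by committing to $Q$. By (3), truthful reporting is a best response.

*Ratio.* For each $P$, consider the assignment that sends signal $z$ to surrogate $(P,z)$. Averaged over $f_i$, these assignments have load $\pi$. Their average usage is $G_i$, the expected usage of client $i$ under Greedy with full disclosure. Therefore
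$$\sum_Pf_i(P)\sigma(P,t)\ge G_i-t\cdot\pi.$$
Averaging (4) over $f_i$ gives
$$\tfrac98\sum_Pf_i(P)\,g(P,t)\ge t\cdot L+G_i-t\cdot\pi=G_i.$$
Since $\sum_iG_i=\mathbb E\,\mathrm{OPT}$, summing over clients proves the theorem. ∎
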